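# Shapley value confidence intervals for variance explained with proportionally many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley decomposition divides the $R^2$ of a linear regression among its covariates. Fryer, Strümke and Nguyen proved that the shares are jointly asymptotically normal for elliptical data with a fixed number $d$ of covariates. We let $d$ grow with the sample size $n$, with $d/n$ bounded away from one from below. The data are elliptical with an arbitrary nonsingular covariance matrix. Their normalized radius has a uniformly integrable fourth power and not too much mass near zero. In this setting the usual shares can be inconsistent. After an adjustment based on leverages, we find the joint asymptotic distribution of any fixed number of shares. A share of size $v$, possibly zero, is described at the scale $\sqrt{v/n}+1/n$. The kurtosis of the fixed-dimensional theory is replaced by an explicit kernel that depends on the canonical correlations between submodels. We obtain Wald intervals when $nv\to\infty$ and the limit is nondegenerate. We also obtain conservative intervals for shares of every size, at levels of 80% or more, when the population $R^2$ is bounded away from one.

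## 1 Introduction

Consider a linear regression, with intercept, fitted to an independent and identically distributed (IID) sample $Z_i=(Y_i,X_{i1},\dots,X_{id})^\top$, $i\in[n]=\{1,\dots,n\}$. For $S\subseteq[d]$, let $M_S$ be the $n\times n$ orthogonal projector that removes the constant vector and the covariates in $S$. The submodel $S$ has residual vector $e_S=M_S(Y_1,\dots,Y_n)^\top$ and coefficient of determination
$$R_S^2=1-|e_S|^2/|e_\emptyset|^2 .$$
We write $\rho_S^2$ for its population counterpart, and $S+j$ for $S\cup\{j\}$.

The value of Shapley (1953) is a standard way to attribute $R^2_{[d]}$ to individual covariates (Lipovetsky and Conklin, 2001; Huettner and Sunder, 2012). Covariate $j$ receives
$$V_j=\sum_S\omega(S)\,(R^2_{S+j}-R^2_S),\qquad \omega(S)=\frac{|S|!\,(d-|S|-1)!}{d!}. \tag{1}$$
Sums associated with covariate $j$ always run over $S\subseteq[d]\setminus\{j\}$, and the weights add to one. The population share $v_j$ is defined by (1) with $\rho^2_S$ in place of $R^2_S$.

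Fryer, Strümke and Nguyen (2020, Theorem 1) showed by the delta method that the variables $\sqrt n(V_j-v_j)$ are jointly asymptotically normal for a fixed elliptical distribution. From this they derived confidence intervals (CIs) and tests. Still in fixed dimension, Williamson and Feng (2020) gave nonparametric inference for Shapley importance and discussed its degeneracy at zero. Dedecker, Guedj and Taupin (2024) treated $R^2$ under moment conditions alone. Shida et al. (2026) used a quadratic-form representation of a Shapley score to test for a zero effect under Gaussian errors.

When $d$ is proportional to $n$, the limit theorems that we know of concern a single $R^2$. Zheng et al. (2014) studied independent component models. The closest work is that of Hong, Li, Liu and Zhang (2025). They showed that the classical adjusted $R^2$ overestimates under heavy tails and tail dependence. They then constructed an asymptotically normal adjustment, in a model that covers elliptical data. Related limit theorems concern bilinear forms of one elliptical resolvent (Yin and Zhou, 2024) and eigenvalue statistics of several dependent covariance matrices (Li, Li and Yao, 2018).

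A Shapley value raises two further problems. It combines $2^d$ overlapping, mostly non-nested regressions, whose joint behaviour is needed. Also, the $v_j$ add to at most one, so most are $O(1/d)$, and an approximation at the scale $n^{-1/2}$ says little about them.

We address both problems. Let $\bar Z_{(i)}$ be the sample mean without observation $i$, and put
$$\hat w_i=(Z_i-\bar Z_{(i)})^\top\Big[\sum_{h\ne i}(Z_h-\bar Z_{(i)})(Z_h-\bar Z_{(i)})^\top\Big]^{-1}(Z_i-\bar Z_{(i)}).$$
Equivalently, $\hat w_i=\ell_i/(1-\ell_i)-1/(n-1)$, where $\ell_i$ is the leverage of the row $(1,Z_i^\top)$. With $\hat D=\operatorname{diag}(\hat w_i)$, define
$$\hat t_S=\operatorname{tr}(\hat DM_S),\qquad s_S=|e_S|^2/\hat t_S,\qquad \tilde R^2_S=1-s_S/s_\emptyset .$$
Taking $\hat D=I$ would give the classical adjusted $R^2$. Our estimator $\tilde V_j$ is (1) computed from $\tilde R_S^2$, so the $\tilde V_j$ add to $\tilde R^2_{[d]}$.

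For elliptical data satisfying the radial conditions (A1) and (A2) below, Theorem 1 gives the joint asymptotic distribution of any fixed number of the $\tilde V_j$. It allows $\limsup d/n<1$, any nonsingular covariance matrix, and shares of any size. Together with Proposition 1, it contains the theorem of Fryer et al. as the case of a fixed distribution.

The proof has two main steps. First, for finitely many submodels, removing finitely many directions from each makes the residual projectors independent of the vectors on which they act. Second, random sampling of subsets reduces a Shapley sum to finitely many submodels.

Section 2 contains the limit theorem and the CIs. Section 3 compares the adjusted and unadjusted shares, and Section 4 discusses limitations.

## 2 Main results

### 2.1 The covariance matrix

Put $p=d+1$ and $\theta=p/(p+2)$. An elliptical sample with covariance matrix $\Sigma\succ0$ can be written as
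$$Z_i=\mu+\sqrt{w_i}\,\Sigma^{1/2}U_i .$$
Here $U_i$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$. The $w_i$ are IID copies of a variable $w\ge0$ with $\mathbb Ew=1$, independent of the $U_i$. All of $d$, $\mu$, $\Sigma$ and the law of $w$ may depend on $n$. We assume throughout:

**(A1)** The variables $w^2$ are uniformly integrable as $n$ varies.

**(A2)** For some fixed $\delta>0$, $\Pr(w\ge\delta)\ge d/n+\delta$ for all large $n$.

*Remark 1.* Both conditions hold for any fixed elliptical distribution with finite kurtosis. They also hold whenever $\limsup d/n<1$ for normal data, and for Student $t$ data with fixed degrees of freedom above four. The multivariate kurtosis used by Fryer et al. is $\kappa=\theta\,\mathbb Ew^2$.

Let $y,x_1,\dots,x_d$ be the columns of $\Sigma^{1/2}$. By scale invariance, take $|y|=1$. Let $P_S$ project onto $L_S=\operatorname{span}\{x_j:j\in S\}$, and put $\varepsilon_S=(I-P_S)y$, so that $|\varepsilon_S|^2=1-\rho_S^2$. Let $W$ have rows $W_i^\top=\sqrt{w_i}U_i^\top$. Then $M_S$ removes $\mathbf 1$ and $WL_S$, and $e_S=M_SW\varepsilon_S$. Write $D=\operatorname{diag}(w_i)$ and
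$$t_S=\operatorname{tr}(DM_S),\qquad t_{ST}=\operatorname{tr}(DM_SDM_T),\qquad \hat t_{ST}=\operatorname{tr}(\hat DM_S\hat DM_T).$$

We always use $k=|S|$ and $l=|T|$. Define $c_k>0$ and $\varphi_k$ by
$$\varphi_k(w)=\frac{w}{c_k+kw/n},\qquad \mathbb E\varphi_k(w)=1 .$$
This is the fixed-point equation for elliptical data found in El Karoui (2010). Our kernel is
$$K_{ST}=\frac{\kappa_{kl}}{1-\kappa_{kl}\gamma_{ST}},\qquad \kappa_{kl}=\mathbb E[\varphi_k(w)\varphi_l(w)],\qquad \gamma_{ST}=\frac{\operatorname{tr}(P_SP_T)}n. \tag{2}$$
The trace in (2) is the sum of the squared canonical correlations between the two sets of covariates.

**Lemma 1.** *The number $c_k$ exists, is unique, and lies in $[\delta^2,1]$. The $K_{ST}$ lie between two positive constants, $1-\kappa_{kl}\gamma_{ST}$ is bounded away from zero, and the matrix $(K_{ST}-1)_{S,T}$ is positive semidefinite.*

*Proof.* The function $c\mapsto\mathbb E[w/(c+kw/n)]$ is continuous and strictly decreasing. It is at most one at $c=1$ and, by (A2), at least one at $c=\delta^2$. Thus $w/(1+w)\le\varphi_k\le w/\delta^2$, which bounds $\kappa_{kl}$ on both sides. Since $0\le\gamma_{ST}\le k/n$,
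$$1-\kappa_{kl}\gamma_{ST}\ge\mathbb E\frac{c_k\varphi_l(w)}{c_k+kw/n}\ge\delta^2\,\mathbb E\frac{w}{(1+w)^2}\ge\frac{\delta^2}{(1+\mathbb Ew^2)^2}.$$
The last step is Jensen's inequality for the law weighted by $w$. Finally, $\kappa_{kl}-1=\operatorname{cov}(\varphi_k,\varphi_l)$ and $\gamma_{ST}$ are positive semidefinite kernels. Apply the Schur product theorem to $K_{ST}-1=\kappa_{kl}-1+\sum_{m\ge1}\kappa_{kl}^{m+1}\gamma_{ST}^m$. ∎

**Conditioning.** We write $\xi\approx\xi'$ when the bounded Lipschitz distance between the two laws tends to zero. By passing to subsequences, we may assume that $p$ is constant or tends to infinity. By (A1), we may also assume that the law of $w$ converges weakly and in second moment. The empirical law of the $w_i$ then has the same limit, in both senses, in probability. By (A2), at least $d+\delta n/2$ of the $w_i$ are at least $\delta$, with probability tending to one.

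Our approximating laws do not depend on the realized $w_i$. It therefore suffices to condition on a deterministic array $(w_i)$ with the properties just listed, and we do so in the proofs. In particular,
$$\sum_i w_i^2=O(n),\qquad \max_iw_i=o(\sqrt n),\qquad \frac1n\sum_i(1+w_i^2)\min(1,\epsilon_nw_i)\to0\ \text{ if }\epsilon_n\downarrow0. \tag{3}$$
The empirical averages of $\varphi_k$ and $\varphi_k\varphi_l$ are within $o(1)$ of their expectations, uniformly in $k,l$. Since $I-M_S$ has rank at most $p$, we also have $t_S\ge\delta(\delta n/2-1)$.

**Moment notation.** We write $\xi=O_*(a)$ if $\mathbb E|\xi/a|^q$ is bounded for every $q\geq1$, and $\xi=o_*(a)$ if it tends to zero for every $q\geq1$. Both are uniform over rows, subsets and bounded nonrandom vectors. Such bounds can be multiplied, by Hölder's inequality, and summed with nonrandom weights, by Minkowski's. An $O_*(1)$ variable that tends to zero in probability, uniformly, is $o_*(1)$. A bound "on an event" holds after multiplication by its indicator. The letter $c$ denotes a positive constant, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

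We use three standard facts.

- **(F1)** For nonrandom $B$, $U_i^\top BU_i-\operatorname{tr}B=O_*(\|B\|_F)$. The variables $\langle U_i,a\rangle$, $|a|\le1$, are uniformly sub-Gaussian.
- **(F2)** If $\xi$ has independent, centred, uniformly sub-Gaussian coordinates, then
$$\Pr(|\xi^\top B\xi-\mathbb E\xi^\top B\xi|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). In particular, the deviation is $O_*(\|B\|_F)$.
- **(F3)** A sum of independent centred Hilbert space vectors, of norms at most $a_i$, has norm $O_*((\sum a_i^2)^{1/2})$.

**Lemma 2.** *There is a constant $\lambda>0$ such that, outside an event of exponentially small probability, the following holds. After deletion of any zero, one or two rows of $W$, the centred scatter matrix of the remaining rows is at least $\lambda nI$.*

*Proof.* By a union bound, we may fix the deleted rows. Call the remaining matrix $W'$, with $n'$ rows. The set $J$ of its rows with $w_i\ge\delta$ has size at least $p+\delta n/3$.

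Multiply each $U_i$ by an independent $\chi_p/\sqrt p$ variable to obtain standard normal vectors $G_i$. By concavity,
$$\lambda_{\min}\Big(\sum_JU_iU_i^\top\Big)\ge\mathbb E\Big[\lambda_{\min}\Big(\sum_JG_iG_i^\top\Big)\,\Big|\,U\Big].$$
A standard normal $|J|\times p$ matrix has least singular value at least $\sqrt{|J|}-\sqrt p-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply Markov's inequality to the conditional probability of this exception. We obtain $W'^\top W'\succeq cnI$, with exponentially small failure probability.

Let $H$ project onto the columns of $W'$. By Cauchy–Schwarz, the centred scatter matrix is at least $(1-\mathbf 1^\top H\mathbf 1/n')W'^\top W'$. The rows are symmetric, so $\mathbf 1^\top H\mathbf 1$ has the law of $\xi^\top H\xi$ for independent random signs $\xi$. By (F2), this is at most $p+\delta n/6\le n'-\delta n/6$, again with exponentially small failure probability. ∎

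The next lemma identifies the kernel. Its proof uses the leave-one-out method of random matrix theory (see Bai and Silverstein, 2010).

**Lemma 3.** *Let $m_{S,i}=c_k/(c_k+kw_i/n)$. Then*
$$\frac1n\sum_i\{(M_S)_{ii}-m_{S,i}\}^2=o_*(1),\qquad \frac{t_S}n=c_k+o_*(1),\qquad \frac{t_{ST}}n=c_kc_lK_{ST}+o_*(1).$$

*Proof.* These quantities are bounded, so convergence in probability suffices. By (3), we may drop the intercept, which changes each projector by rank at most one. We omit the subscript $S$ and use primes for $T$.

Let $A=W^\top W/n$, and let $B$ be the inverse of $PAP$ on $L$, extended by zero. Define $B_i$ likewise without row $i$. Lemma 2 bounds the norms of these matrices, and of those with two rows omitted. The Sherman–Morrison formula gives
$$M_{ii}=\frac1{1+W_i^\top B_iW_i/n},\qquad B=B_i-\frac{M_{ii}}nB_iW_iW_i^\top B_i,\qquad BW_i=M_{ii}B_iW_i. \tag{4}$$
Let $\Phi$ be a product of at most three of $B,B',P,P'$, and let $\Phi_i$ be the same product without row $i$. Their difference has bounded rank and norm. By (F1) and a union bound, with probability tending to one,
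$$\max_i|U_i^\top\Phi_iU_i/n-\operatorname{tr}\Phi/n|\le n^{-1/3}. \tag{5}$$
The same holds simultaneously in every sample lacking one row. We work on this event.

Put $\eta_0=\operatorname{tr}B/n$. Since $\sum_i(1-M_{ii})=k$, equations (3)–(5) give
$$\frac1n\sum_i\frac{w_i\eta_0}{1+w_i\eta_0}=\frac kn+o(1).$$
The number $k/(nc_k)$ satisfies the same relation. The derivative of the left side in $\eta_0$ is bounded away from zero on bounded subsets of $[0,\infty)$, so $\eta_0=k/(nc_k)+o(1)$. Hence $|M_{ii}-m_i|\le\min(1,o(1)w_i)$. By (3), we can replace $M_{ii}$ by $m_i$ in any average with weights $O(1+w_i^2)$. As $w_im_i=c_k\varphi_k(w_i)$, the first two claims follow.

Now put $\eta_1=\operatorname{tr}(B'P)/n$, $\eta_2=\operatorname{tr}(BB')/n$ and $\bar\kappa=c_kc_l\kappa_{kl}$. Using $P'=P'AB'$ and $P=PAB$, followed by (4) and (5),
$$\gamma_{ST}=\frac1{n^2}\sum_iM'_{ii}W_i^\top B_i'PP'W_i=c_l\eta_1+o(1),$$
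$$\eta_1=\frac1{n^2}\sum_iM_{ii}\Big[W_i^\top B_iB_i'PW_i-\frac{M_{ii}'}n(W_i^\top B_iB_i'W_i)(W_i^\top B_i'PW_i)\Big]=c_k\eta_2-\bar\kappa\eta_2\eta_1+o(1).$$
Eliminating $\eta_1$ and using Lemma 1 gives $1+\bar\kappa\eta_2=(1-\kappa_{kl}\gamma_{ST})^{-1}+o(1)$.

For $h\ne i$ we have $M_{ih}=-M_{ii}W_i^\top B_iW_h/n$. Therefore
$$\frac{t_{ST}}n=\frac1n\sum_iw_i^2M_{ii}M_{ii}'\Big(1+\frac{U_i^\top\Psi_iU_i}n\Big),\qquad \Psi_i=\frac1n\sum_{h\ne i}w_hB_iW_hW_h^\top B_i' .$$
If $W_{(i)}$ is $W$ without row $i$, then $\|W_{(i)}B_i\|^2=n\|B_i\|$. Thus $\|\Psi_i\|_F=O(\|D\|_F)=O(\sqrt n)$. By (F1) and a union bound, $U_i^\top\Psi_iU_i/n=\operatorname{tr}\Psi_i/n+o(1)$ for all $i$, with probability tending to one. Applying (4) and (5) in the sample without row $i$ gives $\operatorname{tr}\Psi_i/n=\bar\kappa\eta_2+o(1)$. Hence $t_{ST}/n=\bar\kappa(1+\bar\kappa\eta_2)+o(1)$, as required. ∎

All our estimators and intervals are unchanged when $\hat D$ is multiplied by a positive scalar. From now on we use the scaling supplied by the following lemma.

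**Lemma 4.** *There are a random rescaling of $\hat D$ and an event $\mathcal E$, of probability tending to one, on which the conclusion of Lemma 2 holds and*
$$\|\hat D-D\|=o_*(1),\qquad \hat t_S-t_S=o_*(\sqrt n),\qquad \min_S\hat t_S\ge cn,\qquad\min_{S,T}\hat t_{ST}\ge cn .$$

*Proof.* Let $\bar W_i$ and $nA_i$ be the mean and centred scatter matrix of the rows other than $i$. Put $f(x)=1/\max(x,\lambda)$, $B_i=f(A_i)$ and $w_i^+=1+w_i$. On the event of Lemma 2, $n\hat w_i/p$ equals
$$\check w_i=(W_i-\bar W_i)^\top B_i(W_i-\bar W_i)/p .$$

By (F3), $|\bar W_i|=O_*(\sqrt{p/n})$, and $A_i$ is within $O_*(p/\sqrt n)$ of a multiple of $I$ in Frobenius norm. The same is true of $B_i$, because a Lipschitz function is also Lipschitz on symmetric matrices in that norm.

Let $\zeta=\operatorname{tr}f(W^\top W/n)/p$. The matrix $W^\top W/n-A_i$ is positive semidefinite with trace $O_*(w_i^+p/n)$. Monotonicity of eigenvalues therefore gives $\operatorname{tr}B_i/p=\zeta+O_*(w_i^+/n)$. Thus
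$$\check w_i=\zeta w_i+\psi_i+O_*((w_i^+)^2/n),\qquad \psi_i=\frac{w_i(U_i^\top B_iU_i-\operatorname{tr}B_i)-2\sqrt{w_i}\,U_i^\top B_i\bar W_i}p. \tag{6}$$
Subtracting a multiple of $I$ from $B_i$ does not change $U_i^\top B_iU_i-\operatorname{tr}B_i$. So (F1) gives $\psi_i=O_*(w_i^+/\sqrt n)$. By (3),
$$\sum_i(\check w_i-\zeta w_i)^2=O_*(1),\qquad \mathbb E\sum_i(\check w_i-\zeta w_i)^4\to0 .$$
On the event of Lemma 2, the arithmetic–harmonic mean inequality gives $\zeta\ge n/\sum_iw_i\ge1/2$. Take $\hat D=\operatorname{diag}(\check w_i/\zeta)$. The first claim follows, and so does $\hat t_S-t_S=O_*(\sqrt n)$.

To improve the last bound, let $\psi_i^{(h)}$ be $\psi_i$ with $W_h$ replaced by zero, for $h\ne i$. This changes $B_i$ in Frobenius norm, and $B_i\bar W_i$ in length, by $O_*(w_h^+p/n)$. Hence $\psi_i-\psi_i^{(h)}=O_*(w_i^+w_h^+/n)$. Both $\psi_i$ and $\psi_i^{(h)}$ integrate to zero over $U_i$, while $\psi_h^{(i)}$ does not involve $U_i$. It follows that
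$$\mathbb E\psi_i\psi_h=\mathbb E(\psi_i-\psi_i^{(h)})(\psi_h-\psi_h^{(i)})=O((w_i^+w_h^+)^2/n^2),$$
and so $\mathbb E(\sum_im_{S,i}\psi_i)^2=O(1)$. By Cauchy–Schwarz and Lemma 3, $\sum_i\{(M_S)_{ii}-m_{S,i}\}\psi_i=o_*(\sqrt n)$. With (6), this proves the second claim.

Let $\mathcal E$ be the event of Lemma 2 intersected with $\{\hat t_{[d]}\ge t_{[d]}/2\}$. Since $M_S\succeq M_{[d]}$ and $\hat D\succeq0$, we have $\hat t_S\ge\hat t_{[d]}$ and $\hat t_{ST}\ge\hat t_{[d][d]}\ge\hat t_{[d]}^{\,2}/n$. ∎

### 2.2 The coefficient of determination

For bounded nonrandom vectors $a,b\perp L_S$, define
$$Q_S(a,b)=(Wa)^\top M_SWb/t_S,\qquad F_S(a,b)=\sqrt n\,\{Q_S(a,b)-\langle a,b\rangle\}.$$
By Lemma 1, there are jointly normal, centred, symmetric bilinear forms $\mathbb G_S$ on $\mathbb R^p$ with
$$\operatorname{cov}\{\mathbb G_S(a,b),\mathbb G_T(a',b')\}=\theta K_{ST}\{\langle a,a'\rangle\langle b,b'\rangle+\langle a,b'\rangle\langle b,a'\rangle\}. \tag{7}$$
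Let $N$ be an independent centred normal variable with variance $(1-\theta)\mathbb Ew^2$, and put $F_S^+(a,b)=F_S(a,b)+N\langle a,b\rangle$. The added term matters only for bounded $p$, and it cancels from the statistics that we study.

**Lemma 5.**

1. *$F_S(a,b)=O_*(1)$.*
2. *For any fixed number of triples $(S,a,b)$, which may depend on $n$, we have $(F^+_S(a,b))\approx(\mathbb G_S(a,b))$ jointly.*
3. *For $a\perp L_S$ and $b\perp L_T$, $(M_SWa)^\top D(M_TWb)/n=c_kc_lK_{ST}\langle a,b\rangle+o_*(1)$.*

*Proof.* Choose a subspace $\mathcal V$ of fixed dimension containing all the vectors involved. Take $\mathcal V=\mathbb R^p$ if $p$ is constant. Let $\xi_i$ be the projection of $U_i$ on $\mathcal V$.

We construct projectors $M_S^*$, jointly independent of $(\xi_i)$, with the following property. For $a,b\in\mathcal V\cap L_S^\perp$, put $z=Wa$, $z'=Wb$ and $\Delta=M_S^*-M_S$. Then
$$\|\Delta\|_F=O_*(1),\qquad\text{and}\qquad \operatorname{tr}(D\Delta),\ \ z^\top\Delta z',\ \ |\Delta z|^2\ \text{ are }o_*(\sqrt n). \tag{8}$$

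*Step 1: removing finitely many directions.* Let $H^\circ$ project onto $W(L_S\cap\mathcal V^\perp)$. Then $\Pi=I-M_S-H^\circ$ is a projector of rank at most $\dim\mathcal V+1$, and it depends only on $WP_S$.

Replacing $U_i$ by $(2P_S-I)U_i$ preserves the law of the sample, leaves $\Pi$ unchanged, and reverses the sign of $z_i$. Apply Khintchine's inequality to these signs, along an orthonormal basis of the range of $\Pi$. For $q>2$, by (F1) and (3),
$$\mathbb E|\Pi z|^{2q}=O(\mathbb E\max_i|z_i|^{2q})=O\Big(\sum_iw_i^q\Big)=o(n^{q/2}).$$
Also $\operatorname{tr}(D\Pi)=O(\max_iw_i)$. Thus $\Pi$ satisfies (8). If $p$ is constant, then $H^\circ=0$, and we take $M_S^*=I$.

*Step 2: independence when $p\to\infty$.* Write $U_i=\sqrt p\,(g_i+g_i')/|g_i+g_i'|$, with independent standard normal vectors $g_i\in\mathcal V$ and $g_i'\in\mathcal V^\perp$. The direction $\Theta_i=g_i'/|g_i'|$ is independent of $(g_i,\xi_i)$. Let $H^*$ project onto
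$$\{(\sqrt{w_i}\langle\Theta_i,x\rangle)_{i\le n}:x\in L_S\cap\mathcal V^\perp\}.$$
Put $M_S^*=I-H^*$ and $E=H^\circ-H^*$, so that $\Delta=\Pi+E$.

The diagonal matrix with entries $\phi_i=(1-|\xi_i|^2/p)^{1/2}=1-O_*(1/p)$ maps the range of $H^*$ bijectively onto that of $H^\circ$. It is independent of $H^*$, and $\operatorname{tr}H^*\le p$. Therefore
$$\|E\|_F^2=2\|(I-H^\circ)H^*\|_F^2\le2\sum_i(1-\phi_i)^2H^*_{ii}=O_*(1/p).$$

Reversing the sign of $g_i$ leaves $E$ unchanged and reverses both $z_i$ and $z_i'$. The trace and the Frobenius norm of the matrix $(E_{ih}z_iz_h')$ are bounded in absolute value by
$$\|E\|_F\Big\{\sum_i(z_i^4+z_i'^4)\Big\}^{1/2}=o_*(\sqrt n).$$
By (F2), applied to the signs, $z^\top Ez'=o_*(\sqrt n)$. The same argument with $E^2$ bounds $|Ez|^2$. Finally, $|\operatorname{tr}(DE)|\le\|D\|_F\|E\|_F$. This proves (8).

*Step 3: quadratic forms.* Put $C_S=D^{1/2}M_S^*D^{1/2}$ and $\xi a=(\langle\xi_i,a\rangle)_{i\le n}$. Then $\|C_S\|=o(\sqrt n)$ and $\|C_S\|_F=O(\sqrt n)$. For any projector $M$, we have $|\operatorname{tr}(D\Delta DM)|\le\|\Delta\|_F\|D\|\|D\|_F=o_*(n)$. Lemma 3 and (8) now give
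$$\operatorname{tr}(C_SC_T)/n=c_kc_lK_{ST}+o_*(1), \tag{9}$$
$$\frac{t_S}nF_S(a,b)=\frac{(\xi a)^\top C_S(\xi b)-\langle a,b\rangle\operatorname{tr}C_S}{\sqrt n}+o_*(1). \tag{10}$$
Condition on the matrices $C_S$. Part 1 follows from (F2) and polarization.

For part 3, (3) and (8) show that $|D^{1/2}M_SWa-C_S\xi a|=o_*(\sqrt n)$. By (F2), $|C_S\xi a|=O_*(\sqrt n)$. The inner product of $C_S\xi a$ and $C_T\xi b$ has conditional mean $\langle a,b\rangle\operatorname{tr}(C_SC_T)$ and conditional variance $O(\|C_SC_T\|_F^2)=o(n^2)$. Part 3 follows from (9).

For part 2, first let $p$ be constant. Then $C_S=D$, $c_k\to1$ and $K_{ST}-\mathbb Ew^2\to0$. Lindeberg's theorem applies to (10). Fourth moments of $U_i$ are $\theta$ times those of a standard normal vector. The asymptotic covariance is therefore (7) minus $(1-\theta)\mathbb Ew^2\langle a,b\rangle\langle a',b'\rangle$, and adding $N$ restores this term.

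Now let $p\to\infty$, so that $\theta\to1$ and $N\to0$ in probability. Replace $\xi_i$ by $g_i$ in (10). The resulting differences are centred. By symmetry, those belonging to distinct unordered pairs of rows are uncorrelated. Since $|\xi_i-g_i|=o_*(1)$, the total change has variance $o(\|C_S\|_F^2/n)=o(1)$.

Given $(\Theta_i)$, any linear combination of the new forms is a weighted sum of independent centred $\chi_1^2$ variables. The largest weight is $O(\max_S\|C_S\|/\sqrt n)=o(1)$, so the combination is asymptotically normal. The conditional covariance of two forms is $\operatorname{tr}(C_SC_T)/n$ times the braces in (7). Equation (9), Lemma 3 and the Cramér–Wold device finish the proof. ∎

*Remark 2.* Lemmas 4 and 5 give, jointly over any fixed number of submodels,
$$\sqrt n(\tilde R_S^2-\rho_S^2)\approx(1-\rho_S^2)\mathbb G_\emptyset(y,y)-\mathbb G_S(\varepsilon_S,\varepsilon_S).$$
For normal data, $\theta K_{ST}=(1-\gamma_{ST})^{-1}+o(1)$. The variance for one submodel is then $(1-\rho_S^2)^2\{4\rho_S^2+2k/(n-k)\}+o(1)$.

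To pass to exponentially many submodels, we use Maurey's sampling argument (see Pisier, 1981). Call $\sum_\nu\pi_\nu h_\nu(F)$ an *average* if two conditions hold. The $\pi_\nu$ are nonrandom, with $\sum_\nu|\pi_\nu|=O(1)$. Each $h_\nu$ is a polynomial of degree at most two, with bounded nonrandom coefficients, in boundedly many values $F_S(a,b)$.

**Lemma 6.** *For any fixed number of averages, the vector of their values at $F^+$ and the vector of their values at $\mathbb G$ satisfy the relation $\approx$.*

*Proof.* For each average, draw $m$ indices independently, with probabilities proportional to $|\pi_\nu|$. Replace the average by $\sum_\nu|\pi_\nu|$ times the sample mean of $\operatorname{sign}(\pi_\nu)h_\nu$. For both fields, the $L^2$ error is $O(m^{-1/2})$ uniformly in $n$, by Lemmas 1 and 5(1). For fixed $m$, condition on the draws and apply Lemma 5(2) and the continuous mapping theorem. The approximation is uniform in the draws, since it holds for every sequence of triples. Let $n\to\infty$, and then $m\to\infty$. ∎

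### 2.3 The Shapley values

Fix $j$. For $S\not\ni j$, let $u_S$ be the unit vector along $(I-P_S)x_j$, and put $\beta_S=\langle y,u_S\rangle$. Then
$$\varepsilon_S=\varepsilon_{S+j}+\beta_Su_S,\qquad \varepsilon_{S+j}\perp u_S,\qquad v_j=\sum_S\omega(S)\beta_S^2 .$$
Define the scale $r_j=\sqrt{v_j/n}+1/n$ and the functionals
$$\Lambda_j(\mathbb G)=\sum_S\omega(S)\beta_S\,\mathbb G_S(u_S,\varepsilon_S+\varepsilon_{S+j})-v_j\,\mathbb G_\emptyset(y,y),$$
$$\Xi_j(\mathbb G)=\sum_S\omega(S)\big\{\mathbb G_S(u_S,\varepsilon_{S+j})^2-K_{SS}|\varepsilon_{S+j}|^2\big\}.$$
By (7), the $\Lambda_j(\mathbb G)$ are centred and jointly normal, with covariances
$$\Gamma_{jj'}=2\theta\sum_{S\not\ni j}\sum_{T\not\ni j'}K_{ST}\operatorname{tr}(\Omega_{jS}\Omega_{j'T}),$$
where
$$\Omega_{jS}=\omega(S)(\varepsilon_S\varepsilon_S^\top-\varepsilon_{S+j}\varepsilon_{S+j}^\top)-1_{\{S=\emptyset\}}v_j\,yy^\top .$$

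**Theorem 1.** *Let the sample be elliptical with $\Sigma\succ0$, and assume (A1) and (A2). Jointly for any fixed number of indices $j$, which may depend on $n$,*
$$\Big(\frac{\tilde V_j-v_j}{r_j}\Big)_j\approx\Big(\frac{n^{-1/2}\Lambda_j(\mathbb G)+n^{-1}\Xi_j(\mathbb G)}{r_j}\Big)_j , \tag{11}$$
*and both sides are tight. In particular, if $nv_j\to\infty$ for these indices, then*
$$\big(\sqrt{n/v_j}\,(\tilde V_j-v_j)\big)_j\approx\mathcal N\big(0,(\Gamma_{jj'}/\sqrt{v_jv_{j'}})_{j,j'}\big),$$
*while if $v_j=0$, then $n\tilde V_j\approx\Xi_j(\mathbb G)$. Moreover, with $\bar u_j=\sum_S\omega(S)\beta_Su_S$,*
$$(1-\rho_{[d]}^2)^2\,v_j^2\ \le\ (1-\rho_{[d]}^2)^2\,|\bar u_j|^2\ \le\ \Gamma_{jj}=O(v_j). \tag{12}$$

*Proof.* Work on $\mathcal E$, and abbreviate $u=u_S$, $\beta=\beta_S$ and $\varepsilon'=\varepsilon_{S+j}$. By Lemma 2,
$$|M_SWu|^2=\min_{x\in L_S}|M_\emptyset W(u+x)|^2\ge\lambda n .$$
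Thus $1/Q_S(u,u)$ is bounded. Similarly, $1/s_\emptyset=O_*(1)$. Lemmas 4 and 5 give
$$\frac{t_S}{\hat t_S}=1+o_*(n^{-1/2}),\qquad s_S=|\varepsilon_S|^2+n^{-1/2}F_S(\varepsilon_S,\varepsilon_S)+o_*(n^{-1/2}). \tag{13}$$

We expand the two terms of the identity
$$s_S-s_{S+j}=\frac{|e_S|^2-|e_{S+j}|^2}{\hat t_S}-s_{S+j}\frac{\hat t_S-\hat t_{S+j}}{\hat t_S}.$$
The matrix $M_S-M_{S+j}$ projects onto $M_SWu$. Hence, exactly,
$$\frac{|e_S|^2-|e_{S+j}|^2}{t_S}=\frac{Q_S(\varepsilon_S,u)^2}{Q_S(u,u)}=\beta^2+\frac{\beta F_S(u,\varepsilon_S+\varepsilon')}{\sqrt n}+\frac{F_S(u,\varepsilon')^2}{nQ_S(u,u)}. \tag{14}$$
By Lemmas 3–5,
$$\hat t_S-\hat t_{S+j}=\frac{(M_SWu)^\top\hat D(M_SWu)}{t_SQ_S(u,u)}=c_kK_{SS}+o_*(1).$$
Also $\hat t_S/n=c_k+o_*(1)$ and $Q_S(u,u)=1+o_*(1)$. Combining these expansions,
$$s_S-s_{S+j}=\beta^2+\frac{\beta F_S(u,\varepsilon_S+\varepsilon')}{\sqrt n}+\frac{F_S(u,\varepsilon')^2-K_{SS}|\varepsilon'|^2}n+o_*\Big(\frac{|\beta|}{\sqrt n}+\frac1n\Big).$$
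Sum with weights $\omega(S)$, use $\sum_S\omega(S)|\beta_S|\le\sqrt{v_j}$, and subtract $v_js_\emptyset$ using (13). We obtain
$$s_\emptyset(\tilde V_j-v_j)=n^{-1/2}\Lambda_j(F)+n^{-1}\Xi_j(F)+o_*(r_j). \tag{15}$$

Since $\langle u,\varepsilon_S+\varepsilon'\rangle=\beta$ and $\langle u,\varepsilon'\rangle=0$, neither functional changes when $F$ is replaced by $F^+$. After division by $r_j$, the first two terms on the right of (15) form an average. They are therefore $O_*(1)$, as are their counterparts for $\mathbb G$. Lemma 6 and $s_\emptyset=1+o_*(1)$ prove (11). The special cases follow because $\Xi_j(\mathbb G)=O_*(1)$, and $\Lambda_j=0$ when $v_j=0$.

The upper bound in (12) follows from $\sum_S\|\Omega_{jS}\|_F\le3\sqrt{v_j}$. For the lower bounds, put $\Omega_j=\sum_S\Omega_{jS}$, $\varepsilon=\varepsilon_{[d]}$ and $\sigma^2=|\varepsilon|^2=1-\rho^2_{[d]}$. Lemma 1 and $2\theta\ge1$ give $\Gamma_{jj}\ge\|\Omega_j\|_F^2$. Since $\langle\varepsilon_S,\varepsilon\rangle=\sigma^2$ for every $S$, we have $\Omega_j\varepsilon=\sigma^2(\bar u_j-v_jy)$. Further, $\langle\bar u_j,y\rangle=v_j$ and $\bar u_j\in L_{[d]}$, so $v_j^2\le(1-\sigma^2)|\bar u_j|^2$. Thus
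$$\Gamma_{jj}\ge|\Omega_j\varepsilon|^2/\sigma^2=\sigma^2(|\bar u_j|^2-v_j^2)\ge\sigma^4|\bar u_j|^2\ge\sigma^4v_j^2 .\qquad∎$$

The covariance can be estimated from residuals, without estimating $\Sigma$. Put
$$\hat K_{ST}=\frac{n\,\hat t_{ST}}{\hat t_S\hat t_T},\qquad \hat\Omega_{jS}=\frac{\omega(S)(e_Se_S^\top-e_{S+j}e_{S+j}^\top)-1_{\{S=\emptyset\}}\tilde V_j\,e_\emptyset e_\emptyset^\top}{s_\emptyset},$$
$$\hat\Gamma_{jj'}=2\theta\sum_{S\not\ni j}\sum_{T\not\ni j'}\hat K_{ST}\,\frac{\operatorname{tr}(\hat D\hat\Omega_{jS}\hat D\hat\Omega_{j'T})}{\hat t_{ST}^{\,2}} .$$
Let $z_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution.

**Corollary 1.** *Assume the conditions of Theorem 1, and let $nv_j\to\infty$ and $nv_{j'}\to\infty$, where $j'=j$ is allowed. Then $\hat\Gamma_{jj'}-\Gamma_{jj'}=o_P(\sqrt{v_jv_{j'}})$. If also $\liminf\Gamma_{jj}/v_j>0$, the interval*
$$\tilde V_j\pm z_\alpha\sqrt{\hat\Gamma_{jj}/n} \tag{16}$$
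*covers $v_j$ with probability tending to $1-\alpha$. Under the hypothesis $v_j=v_{j'}$, if $\liminf(\Gamma_{jj}+\Gamma_{j'j'}-2\Gamma_{jj'})/v_j>0$, then*
$$\frac{\sqrt n\,(\tilde V_j-\tilde V_{j'})}{(\hat\Gamma_{jj}+\hat\Gamma_{j'j'}-2\hat\Gamma_{jj'})^{1/2}}$$
*is asymptotically standard normal.*

*Proof.* On $\mathcal E$, $|\hat t_{ST}-t_{ST}|\le\|\hat D-D\|(\operatorname{tr}\hat D+\operatorname{tr}D)=o_*(n)$. For $a\perp L_S$ and $b\perp L_T$, Lemmas 3–5 therefore give
$$\hat K_{ST}=K_{ST}+o_*(1),\qquad (M_SWa)^\top\hat D(M_TWb)/\hat t_{ST}=\langle a,b\rangle+o_*(1). \tag{17}$$
In the notation of the preceding proof,
$$\Omega_{jS}=\omega(S)\{\beta(u\varepsilon_S^\top+\varepsilon_Su^\top)-\beta^2uu^\top\}-1_{\{S=\emptyset\}}v_j\,yy^\top .$$
Moreover, $e_{S+j}=M_SW(\varepsilon_S-\hat\beta u)$, where $\hat\beta=Q_S(\varepsilon_S,u)/Q_S(u,u)=\beta+O_*(n^{-1/2})$. So $\hat\Omega_{jS}$ is obtained from this display by replacing each vector $a$ by $M_SWa$, replacing $(\beta,v_j)$ by $(\hat\beta,\tilde V_j)$, and dividing by $s_\emptyset$.

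Summed over $S$, the absolute values of the coefficients are $O(\sqrt{v_j})$. By (13) and (15), the absolute errors in the coefficients sum to $O_*(n^{-1/2})=o_*(\sqrt{v_j})$. Expanding the traces and applying (17) proves the first claim. The others follow from Theorem 1 and Slutsky's theorem. ∎

*Remark 3.* Suppose that $\limsup\rho^2_{[d]}<1$. By (12), the condition $\liminf\Gamma_{jj}/v_j>0$ holds for every $\Sigma$ when $v_j$ is bounded away from zero. It also holds for arbitrarily small positive shares when $X_j$ is uncorrelated with the other covariates, since then $|\bar u_j|^2=v_j$.

A second interval needs no condition on $v_j$ or $\Gamma_{jj}$. Put $\sigma_S^2=1-\rho^2_S$ and
$$\hat b_S^2=\frac{|e_S|^2-|e_{S+j}|^2}{\hat t_S\,s_\emptyset},\qquad \bar V_j=\sum_S\omega(S)\hat b_S^2,$$
$$\tau_j^2=\theta\sum_S\omega(S)\Big\{K_{SS}\sigma_{S+j}^2+\tfrac12\beta_S^2(K_{SS}+K_{\emptyset\emptyset})-K_{S\emptyset}\beta_S^2(\beta_S^2+2\sigma_{S+j}^2)\Big\}.$$
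Let $\hat\tau_j^2$ be the positive part of this expression with $\hat K$, $\hat b_S^2$ and $s_{S+j}/s_\emptyset$ in place of $K$, $\beta_S^2$ and $\sigma^2_{S+j}$.

**Corollary 2.** *Assume the conditions of Theorem 1, and let $\limsup\rho_{[d]}^2<1$ and $0<\alpha\le0.2$. For every sequence of indices $j$, the interval*
$$\Big\{v\ge0:\ \big|\sqrt v-\sqrt{\bar V_j}\big|\le z_\alpha\hat\tau_j/\sqrt n\Big\} \tag{18}$$
*covers $v_j$ with probability at least $1-\alpha-o(1)$, and has length $O_P(r_j)$.*

*Proof.* By (14), we may choose the square root
$$\hat b_S=Q_S(\varepsilon_S,u_S)\{t_S/(\hat t_Ss_\emptyset Q_S(u_S,u_S))\}^{1/2}.$$
On $\mathcal E$, Taylor expansion and (13) give $\hat b_S=\beta_S+n^{-1/2}\Upsilon_S(F)+o_*(n^{-1/2})$, where
$$\Upsilon_S(F)=F_S(u_S,\varepsilon_{S+j})+\tfrac12\beta_S\{F_S(u_S,u_S)-F_\emptyset(y,y)\}=\Upsilon_S(F^+).$$
The triangle inequality in $L^2(\omega)$ yields
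$$\sqrt n\,\big|\sqrt{\bar V_j}-\sqrt{v_j}\big|\le\Big\{\sum_S\omega(S)\Upsilon_S(F)^2\Big\}^{1/2}+o_P(1).$$
By Lemma 6, the sum is approximated in law by $\mathcal Q=\sum_S\omega(S)\Upsilon_S(\mathbb G)^2$. By (7), $\mathbb E\mathcal Q=\tau_j^2$.

By Lemma 1, replacing $K$ by $1$ cannot increase the variance of $\Upsilon_S(\mathbb G)$. That variance is therefore at least $\theta\{\sigma_S^2(1-\sigma_S^2)+\sigma_{S+j}^4\}\ge\sigma^4_{[d]}/2$. So $\tau_j$ is bounded away from zero and infinity, and (13) and (17) give $\hat\tau_j/\tau_j\to1$ in probability.

Székely and Bakirov (2003) proved that a positive semidefinite quadratic form in centred normal variables, with mean one, exceeds any $x\ge1.54$ with probability at most $\Pr(\chi_1^2>x)$. Since $z_\alpha^2>1.64$, we may apply this to $\mathcal Q/\tau_j^2$ and let $x\uparrow z_\alpha^2$. This proves the coverage claim. The length bound follows from $\sqrt{\bar V_j}=\sqrt{v_j}+O_P(n^{-1/2})$. ∎

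## 3 Theoretical benchmarks

### 3.1 The unadjusted Shapley values

**Proposition 1.** *Under the conditions of Theorem 1,*
$$V_j-\tilde V_j=O_P\big((1+dv_j)/n\big)+o_P(r_j). \tag{19}$$
*If the data are also normal with uncorrelated covariates, then*
$$V_j=v_j\Big(1-\frac{d-1}{2(n-1)}\Big)+O_P(r_j). \tag{20}$$

*Proof.* Let $\bar W$ be the mean of all rows. On $\mathcal E$, Lemma 2 gives $0\le(M_\emptyset-M_S)_{ii}\le|W_i-\bar W|^2/(\lambda n)$. By (3), $t_S/t_\emptyset=1+O_*(d/n)$. Multiply (14) by $\omega(S)t_S/t_\emptyset$ and sum. Since $\sqrt{v_j/n}\le v_j+1/n$,
$$Q_\emptyset(y,y)(V_j-v_j)=n^{-1/2}\Lambda_j(F)+O_*((1+dv_j)/n).$$
Comparison with (15) proves (19).

For (20), we do not condition on the $w_i$. The matrix $W$ is standard normal. Hence $|e_S|^2-|e_{S+j}|^2$ has the law of $(\beta_S\chi_{n-1-k}+\sigma_{S+j}g)^2$, with $g$ standard normal. It therefore equals $\beta_S^2(n-1-k)+O_*(|\beta_S|\sqrt n+1)$. Now use $\beta_S^2=v_j$, $\sum_S\omega(S)|S|=(d-1)/2$ and $|e_\emptyset|^2=n-1+O_P(\sqrt n)$. ∎

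*Remark 4.* For a fixed elliptical distribution, $\theta K_{ST}\to\kappa$, and (19) is $o_P(n^{-1/2})$. Theorem 1 then shows that $(\sqrt n(V_j-v_j))_{j\le d}$ is asymptotically normal, with covariances $2\kappa\operatorname{tr}(\Omega_j\Omega_{j'})$. This recovers Theorem 1 of Fryer et al. (2020).

### 3.2 Summary of results and recommendations for use

The following statements hold under (A1) and (A2).

- If $nv_j\to\infty$ and $d^2v_j/n\to0$, the adjustment is asymptotically immaterial, by (19). For a share of constant size, this is the range $d=o(\sqrt n)$.
- If $d^2v_j/n\to\infty$, the bias of $V_j$ can dominate its sampling error, by (20). In that normal example, when $d/n\to\gamma>0$ and $nv_j\to\infty$, the ratio $V_j/v_j$ tends to $1-\gamma/2$ in probability.
- The ratio $\tilde V_j/v_j$ tends to one in probability whenever $nv_j\to\infty$.
- Interval (16) has asymptotically exact coverage under the conditions of Corollary 1. When a share may be of order $1/n$ or zero, interval (18) remains valid under the conditions of Corollary 2.

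## 4 Discussion

For elliptical data, the passage from fixed to proportional dimension requires two changes. Residual sums of squares are divided by leverage-weighted degrees of freedom, and the kurtosis $\kappa$ is replaced by the kernel $\theta K_{ST}$. One expansion then describes large, small and zero shares, with no sparsity assumption and no bound on the condition number of $\Sigma$.

The proofs use rotational symmetry, so they do not cover the wider pseudo-elliptical class that Fryer et al. discuss in fixed dimension. Theorem 1 concerns a fixed number of shares and gives no rate of convergence. Its normal limit is degenerate when $\Gamma_{jj}=o(v_j)$. Exact evaluation of our statistics, like that of (1), takes time exponential in $d$. We have not studied finite-sample coverage by simulation.
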